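\documentclass[10pt,conference]{IEEEtran}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Weak-Interference Outer Bound for Partially Cognitive Radios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a partially cognitive radio channel, the cognitive transmitter knows one of the legitimate user's two messages. Chung, Sridharan, Vishwanath and Hwang gave an outer bound, with two auxiliary random variables, on the capacity region of the discrete memoryless channel under ``weak'' interference. This means that, given the legitimate input, the legitimate output is a degraded version of the cognitive output. We derive their bound from Fano's inequality and two applications of the chain rule. One auxiliary is taken to be constant. The other, following El Gamal's feedback converse, holds the legitimate messages and the past of both outputs. The same choice yields their Gaussian bound for cross gain $|b|\le1$, with the required case of the entropy power inequality proved in the text.

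The original paper prints the degradedness condition in reverse order. We use the order that its proof and its Gaussian case require, and show that the bound is false for the other order.
\end{abstract}

\section{Introduction}

A cognitive radio shares a band with a legitimate user and adapts its signal to what it knows about that user. In the overlay model \cite{DMT}, it knows the legitimate message. For full knowledge and weak interference at the legitimate receiver, Wu, Vishwanath and Arapostathis \cite{WVA} gave a single-letter outer bound. They, and Jovi\v{c}i\'c and Viswanath \cite{JV}, also determined the Gaussian capacity region in this regime. Chung, Sridharan, Vishwanath and Hwang \cite{CSVH} considered a transmitter that knows only part of the message. Their main result \cite[Theorem 1]{CSVH} is an outer bound for weak interference, with auxiliaries $U$ and $V$ subject to three side conditions. Its Gaussian counterpart is \cite[Theorem 2]{CSVH}.

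The proof in \cite{CSVH} treats the three rate bounds by three separate chains of inequalities. It imports a Markov lemma from \cite{MY}. It also imports from \cite{WVA} a block form of degradedness, which lets the past of one output be exchanged for the past of the other. The full-knowledge converse of \cite{WVA} makes the same exchange. Converses under less-noisy hypotheses \cite{RTD}, \cite{Vaezi} pass through a general outer bound, which in \cite{Vaezi} rests on the Csisz\'ar sum identity.

This paper gives a proof that uses none of these tools. We put both legitimate messages into $U$ and make $V$ constant. The bound on $R_0$ then follows from the sum-rate bound, and the side conditions hold by inspection. We also put both output pasts into $U$. Nothing then has to be exchanged, and degradedness is used once, on a single symbol. Two short chains remain, \eqref{eq:chain1} and \eqref{eq:chain2} below. In the Gaussian case, $U$ determines $X_1$, and this replaces Lemmas 2--4 of \cite{CSVH} by the scalar maximum-entropy bound and the Cauchy--Schwarz inequality.

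The ingredients have the following sources. An auxiliary made of a message and past outputs goes back to Gallager \cite{Gallager}. Keeping both pasts is El Gamal's device for the degraded broadcast channel with feedback \cite{ElGamal}. Tandon, Mohajer, Poor and Shamai \cite{TMPS} carried his result over to a physically degraded, fully cognitive channel, and theirs is the closest earlier converse we know. We claim no novelty or improvement for the chain-rule step itself. Our contribution is to show that this step already gives the whole two-auxiliary theorem. A hint of this is \cite[Lemma 5]{CSVH}, which notes that one parameter of the Gaussian region is redundant. The entropy power inequality is used as in Bergmans \cite{Bergmans}, and the proof we include for it is Rioul's \cite{Rioul}.

Section II sets up the model. Section III proves the discrete memoryless and Gaussian bounds. Section IV, which the proofs do not use, examines the role of $V$ and of the weak interference condition. Section V concludes. The achievability results of \cite{CSVH} are not treated.

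\section{System Model and Preliminaries}

We write $X^n=(X_1,\dots,X_n)$, and $X\Rightarrow Y\Rightarrow Z$ denotes a Markov chain. Logarithms are to base 2. We use without proof Fano's inequality, the chain rule, data processing, the change-of-variable formula for differential entropy, and the bound $h(Y)\le\frac12\log(2\pi e\,\E Y^2)$; see \cite{CT}.

\subsection{Discrete Memoryless Partially Cognitive Radio Channels}

The channel has finite alphabets and a memoryless law $p(y_1,y_2|x_1,x_2)$. The messages $W_0,W_1,W_2$ are independent and uniform, and $W_t$ takes at least $2^{nR_t}$ values. The legitimate codeword $X_1^n$ is a function of $(W_0,W_1)$. The cognitive codeword $X_2^n$ is a function of $(W_0,W_2)$. Receiver 1 decodes $(W_0,W_1)$ from $Y_1^n$, and Receiver 2 decodes $W_2$ from $Y_2^n$.

A nonnegative triple $(R_0,R_1,R_2)$ is achievable if there are such codes whose average error probabilities tend to zero as $n\to\infty$. As in \cite{CSVH}, a number $\mu>0$ is fixed, and the capacity region $\mathcal C$ is the closure of the set of achievable triples with $R_1\ge\mu R_0$.

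\subsection{Gaussian Partially Cognitive Radio Channel}

The messages and codes are as above, the alphabets are real, and
\begin{equation}\label{eq:gauss}
Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,
\end{equation}
with standard normal noises. Codes must satisfy $\frac1n\sum_i\E X_{t,i}^2\le P_t$ for $t=1,2$, where $P_t>0$.

\section{The Outer Bound Region}

\subsection{Discrete Memoryless Partially Cognitive Radio Channels}

The interference is \emph{weak} if, for some transition law $q$,
\begin{equation}\label{eq:weak}
p(y_1,y_2|x_1,x_2)=p(y_2|x_1,x_2)\,q(y_1|x_1,y_2).
\end{equation}
That is, $X_2\Rightarrow Y_2\Rightarrow Y_1$ given $X_1$. (Remark~\ref{rem:order} discusses the order printed in \cite{CSVH}.) The error probabilities and the bounds below depend only on the two marginals $p(y_t|x_1,x_2)$. It is therefore enough that some channel with the same marginals satisfies \eqref{eq:weak}.

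\begin{theorem}[{\cite[Theorem 1]{CSVH}}]\label{thm:main}
Under \eqref{eq:weak}, $\mathcal C$ lies in the closure of the set of nonnegative triples satisfying
\begin{align}
R_0&\le I(U,X_1;Y_1|V),\label{eq:b0}\\
R_0+R_1&\le I(U,X_1;Y_1),\label{eq:b1}\\
R_2&\le I(X_2;Y_2|U,X_1),\label{eq:b2}\\
R_1&\ge\mu R_0\label{eq:b3}
\end{align}
for some $p(u,v)p(x_1|u,v)p(x_2|u)$ such that
\begin{enumerate}
\item $V$ and $X_2$ are independent;
\item $X_1$ is a function of $(U,V)$;
\item $(U,V)\Rightarrow(X_1,X_2)\Rightarrow(Y_1,Y_2)$.
\end{enumerate}
\end{theorem}

The statement in \cite{CSVH} also takes a convex hull, which can only enlarge the set.

\noindent{\bf Proof:}
Fix an achievable triple with $R_1\ge\mu R_0$, and fix $\theta\in(0,1)$. Put $S=(W_0,W_1)$. By Fano's inequality, some code satisfies
\[
n\theta(R_0+R_1)\le I(S;Y_1^n),\qquad n\theta R_2\le I(W_2;Y_2^n).
\]
Let $\bY_i=(Y_{1,i},Y_{2,i})$, and let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $X_t=X_{t,T}$ and $Y_t=Y_{t,T}$, and set
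\begin{equation}\label{eq:U}
U=(T,S,\bY^{T-1}),\qquad V=\text{constant}.
\end{equation}
Then $X_1$ is a function of $U$. Since the channel is memoryless, $(Y_1,Y_2)$ given $(U,W_2,X_1,X_2)$ follows the channel law. The required factorization and conditions 1)--3) follow at once. Now
\begin{align}
I(S;Y_1^n)&\stackrel{(a)}{=}nI(S;Y_1|T,Y_1^{T-1})\stackrel{(b)}{\le}nI(U;Y_1),\label{eq:chain1}\\
I(W_2;Y_2^n)&\stackrel{(c)}{\le}I(W_2;\bY^n|S)\stackrel{(a)}{=}nI(W_2;Y_1,Y_2|U)\nonumber\\
&\stackrel{(d)}{\le}nI(X_2;Y_1,Y_2|U)\stackrel{(e)}{=}nI(X_2;Y_2|U).\label{eq:chain2}
\end{align}
Here $(a)$ is the chain rule, $(b)$ holds because $U$ determines $(T,S,Y_1^{T-1})$, and $(c)$ holds because $W_2$ is independent of $S$. Given $U$, the input $X_1$ is fixed, so $(d)$ is data processing and $(e)$ is \eqref{eq:weak}.

Since $U$ determines $X_1$, the triple $\theta(R_0,R_1,R_2)$ satisfies \eqref{eq:b1} and \eqref{eq:b2}. It satisfies \eqref{eq:b0} because $V$ is constant and $R_1\ge0$, and it inherits \eqref{eq:b3}. Letting $\theta\uparrow1$ completes the proof. \hfill$\blacksquare$

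\subsection{Gaussian Partially Cognitive Radio Channel}

We need one analytic fact, the conditional entropy power inequality with a Gaussian summand. The proof is that of \cite{Rioul}, with the conditioning carried along.

\begin{lemma}\label{lem:epi}
Let $X$ be real with finitely many values, and let $Z$ be standard normal and independent of $(U,X)$. Put $g(b)=h(bX+Z|U)-h(Z)$. Then, for $|b|\le1$,
\[
2^{2g(b)}\ge b^2\,2^{2g(1)}+1-b^2.
\]
\end{lemma}

\noindent{\bf Proof:}
The function $g$ is even and the cases $b=0,1$ are trivial, so let $0<b<1$ and $c=\sqrt{1-b^2}$. Given $U=u$, the variable $Y=X+Z$ has a positive continuous density $f_u$ and a distribution function $F_u$. Let $\tau_u=F_u^{-1}\circ\Phi$, where $\Phi$ is the standard normal distribution function. Then $Y=\tau_U(G)$, with $G$ standard normal and independent of $U$.

Put $J=\tau_U'(G)=\Phi'(G)/f_U(Y)>0$. Each $f_u$ is a mixture of the same finitely many shifts of $\Phi'$, so $|\log f_u(y)|\le K(1+y^2)$ for a constant $K$. Hence $\log J$ is integrable, and a change of variable gives $\E\log J=g(1)$.

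Set $\sigma=2^{g(1)}$, $\rho=\sqrt{b^2\sigma^2+c^2}$ and $\lambda=b^2\sigma^2/\rho^2$. Take a standard normal $G'$ independent of $(U,X,Z)$, and define $(A,B)$ by the rotation
\[
G=(b\sigma A-cB)/\rho,\qquad G'=(cA+b\sigma B)/\rho.
\]
Then $A,B,U$ are independent, and $A,B$ are standard normal. For fixed $(U,B)$, the variable $bY+cG'$ is an increasing function of $A$, with derivative
\[
(b^2\sigma J+c^2)/\rho=\rho\,(\lambda J/\sigma+1-\lambda).
\]
Since $bY+cG'=bX+(bZ+cG')$ and $bZ+cG'$ is standard normal,
\begin{align*}
g(b)&\stackrel{(a)}{\ge}h(bY+cG'|U,B)-h(A)\\
&\stackrel{(b)}{=}\log\rho+\E\log(\lambda J/\sigma+1-\lambda)\\
&\stackrel{(c)}{\ge}\log\rho+\lambda\,\E\log(J/\sigma)=\log\rho.
\end{align*}
Step $(a)$ holds because conditioning reduces entropy, $(b)$ is a change of variable, and $(c)$ is concavity of the logarithm. The integrand in $(b)$ lies between $0$ and $\log(J/\sigma)$, so it is integrable. Thus $2^{2g(b)}\ge\rho^2$, as claimed. \hfill$\blacksquare$

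\begin{definition}
For $\alpha,\beta\in[0,1]$, put
\[
\Gamma=b^2(1-\alpha)P_2+2|b|\sqrt{\beta(1-\alpha)P_1P_2}.
\]
Let $\mathcal R_{out}^{\alpha,\beta}$ be the set of nonnegative triples with $R_1\ge\mu R_0$ and
\begin{align*}
R_0&\le\tfrac12\log\Bigl(1+\frac{\beta P_1+\Gamma}{1+b^2\alpha P_2}\Bigr),\\
R_0+R_1&\le\tfrac12\log\Bigl(1+\frac{P_1+\Gamma}{1+b^2\alpha P_2}\Bigr),\\
R_2&\le\tfrac12\log(1+\alpha P_2).
\end{align*}
Let $\mathcal R_{out}$ be the convex hull of the union of these sets.
\end{definition}

The last inequality appears in \cite{CSVH} without the factor $\frac12$, so the form above is stronger. We also write $|b|$ where \cite{CSVH} has $b$, since negating $X_2$, $Y_2$ and $a$ changes the sign of $b$ and leaves $\mathcal C$ unchanged.

\begin{theorem}[{\cite[Theorem 2]{CSVH}}]\label{thm:gauss}
For the channel \eqref{eq:gauss} with $|b|\le1$ and any real $a$,
\[
\mathcal C\subset\bigcup_{0\le\alpha\le1}\mathcal R_{out}^{\alpha,1}\subset\mathcal R_{out}.
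\]
\end{theorem}

\noindent{\bf Proof:}
Only the marginals matter, so we may take $Z_1=bZ_2+\sqrt{1-b^2}\,Z'$ with $Z'$ a fresh standard normal. Then
\[
Y_1=X_1+b(Y_2-aX_1)+\sqrt{1-b^2}\,Z',
\]
which is \eqref{eq:weak}. The chains \eqref{eq:chain1} and \eqref{eq:chain2} do not use finiteness of the alphabets. With $\theta$ and $U$ as before, they give
\[
\theta(R_0+R_1)\le h(Y_1)-h(Z_1)-g(b),\qquad\theta R_2\le g(1),
\]
where $g$ is the function of Lemma~\ref{lem:epi} for $X=X_2$. The lemma applies because the codebook is finite. Also $\E X_t^2\le P_t$.

Define $\alpha\ge0$ by $g(1)=\frac12\log(1+\alpha P_2)$. This gives the bound on $R_2$, and Lemma~\ref{lem:epi} gives
\begin{equation}\label{eq:gb}
g(b)\ge\tfrac12\log(1+b^2\alpha P_2).
\end{equation}
Let $m=\E[X_2|U]$. Since $h(X_2+Z_2|U)\le h(X_2-m+Z_2)$, the maximum-entropy bound yields
\[
\alpha P_2\le\E(X_2-m)^2\le P_2-\E m^2.
\]
Hence $\alpha\le1$ and $\E m^2\le(1-\alpha)P_2$. Since $U$ determines $X_1$, we have $\E X_1X_2=\E X_1m$. By the Cauchy--Schwarz inequality,
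\[
\E Y_1^2\le1+P_1+b^2P_2+2|b|\sqrt{(1-\alpha)P_1P_2}.
\]
The maximum-entropy bound for $Y_1$, together with \eqref{eq:gb}, now gives the sum-rate bound with $\beta=1$. For $\beta=1$ that bound implies the bound on $R_0$. So $\theta(R_0,R_1,R_2)\in\mathcal R_{out}^{\alpha,1}$. The union over $\alpha\in[0,1]$ is closed, because the bounds are continuous in $\alpha$, and we let $\theta\uparrow1$. \hfill$\blacksquare$

\section{Strength of the Bound and of Its Hypothesis}

\begin{remark}[A constant $V$ loses nothing]
Given any admissible $(U,V)$ in Theorem~\ref{thm:main}, replace $U$ by $(U,X_1)$ and $V$ by a constant. The new pair is admissible, \eqref{eq:b1} and \eqref{eq:b2} are unchanged, and \eqref{eq:b0} becomes redundant. The region is therefore the full-knowledge bound of \cite{WVA}, with legitimate rate $R_0+R_1$, restricted by \eqref{eq:b3}.
\end{remark}

\begin{remark}[The choice $V=W_1$ also works]
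One may keep the choice $V=W_1$ of \cite{CSVH} with the $U$ of \eqref{eq:U}. Then $V$ and $X_1$ are functions of $U$, and $X_2$ is a function of $(T,W_0,W_2)$ and so is independent of $V$. The pair is thus admissible. For large $n$, Fano's inequality and \eqref{eq:chain1} conditioned on $W_1$ give
\[
n\theta R_0\le I(S;Y_1^n|W_1)\le nI(U;Y_1|V).
\]
\end{remark}

\begin{remark}[The theorem contains Gallager's converse]
Let $X_2\Rightarrow Y_2\Rightarrow Y'$ be a degraded broadcast channel. Let $X_1$ consist of $k$ bits, with $k$ large, and put $Y_1=(X_1,Y')$. A broadcast pair $(R_0,R_2)$ then gives the triple $(R_0,k,R_2)$. Since
\[
I(U,X_1;Y_1)\le k+I(U,X_1;Y'),
\]
Theorem~\ref{thm:main} yields the converse of \cite{Gallager} with auxiliary $(U,X_1)$. Every proof of Theorem~\ref{thm:main} therefore also proves that converse.
\end{remark}

\begin{remark}[The order in the hypothesis]\label{rem:order}
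The condition printed in \cite{CSVH} is $X_2\Rightarrow Y_1\Rightarrow Y_2$ given $X_1$. This is a misprint: the proof there, and its identification of the condition with $b<1$, both use \eqref{eq:weak}. With the printed order the bound is false, as the following channel shows.

Let $X_1$ consist of $k\ge\mu$ bits, let $X_2$ be one bit, and let $Y_1=(X_1,X_2)$. Let $Y_2$ be $X_2$ flipped with probability $p=0.11$. The printed condition holds. Write $H_b$ for binary entropy, $p*r=p(1-r)+r(1-p)$, and $\eta=H(X_2|U,X_1)$. The map $x\mapsto H_b(p*H_b^{-1}(x))$ is convex on $[0,1]$ \cite{WZ}, and so lies below its chord. Hence
\[
I(X_2;Y_2|U,X_1)\le(1-H_b(p))\,\eta.
\]
Also $I(U,X_1;Y_1)\le k+1-\eta$. The whole region, even after convex closure, thus obeys
\[
R_0+R_1+\frac{R_2}{1-H_b(p)}\le k+1.
\]
Now send $W_1$ uncoded on $X_1$, and use superposition coding \cite{Cover} on $X_2$ with $W_2$ as the cloud center. This shows that the triple $(H_b(p),\,k,\,1-H_b(p*p))$ is in $\mathcal C$. For it, the left side exceeds $k+1.07$.
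\end{remark}

\begin{remark}[The omitted Gaussian lemma]
Avoiding \cite[Lemma 4]{CSVH} also closes a gap. That lemma asserts, for jointly Gaussian variables with $X_2$ independent of $V$, that
\[
\E[X_1X_2|V]\le\bigl(\E[X_1^2|V]\;\E[(\E[X_2|X_1])^2]\bigr)^{1/2}.
\]
For standard normal $X_2,V$ and $X_1=X_2+V$, it reads $1\le\sqrt{(1+V^2)/2}$, which fails when $|V|<1$.
\end{remark}

\section{Conclusions}

Under the weak interference condition \eqref{eq:weak}, the outer bound of \cite{CSVH} follows from two applications of the chain rule, with one auxiliary that holds both legitimate messages and both output pasts. For $|b|\le1$, the same auxiliary gives the Gaussian bound. The proof also shows that the region coincides with the full-knowledge bound restricted to $R_1\ge\mu R_0$. A bound that measures the cost of partial knowledge will need a further constraint.

\end{document}
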